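# Minimax Two-Point Zeroth-order Optimization and Bandits with Infinite-Variance Noise on Compact Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study global minimization of a function $f$ on a known compact metric space $(X,B)$ from noisy differences $f(x)-f(y)$. The answers are independent and unbiased, and their $L^\kappa$ norm is at most $B(x,y)$ for a known $\kappa\in(1,2)$. Neither convexity nor symmetry of the noise is assumed. For every such space and every number of oracle calls, we determine the minimax accuracy and the minimax regret up to factors that depend only on $\kappa$. Both are governed by a design problem with exponent $q=\kappa/(\kappa-1)$. There is no logarithmic loss, no burn-in term and no doubling assumption. The main tool splits an arbitrary sampling design into a hierarchy of local designs with rapidly decreasing total cost. For the Lipschitz oracle on $[0,1]^d$ with fixed $d$, the complexity is of order $\varepsilon^{-q}$, $\varepsilon^{-q}\ln^{q-1}(1/\varepsilon)$ or $\varepsilon^{-d}$, according to whether $d<q$, $d=q$ or $d>q$.

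## 1 Introduction

The noise in a comparison of two points often depends on which points are compared. Kornilov et al. (2024) describe this by a *scale function* $B(x,y)$, which controls the noise law of each pair. They analyze convex objectives under symmetric heavy-tailed noise for two scale functions: a constant one (the independent oracle) and one proportional to $\|x-y\|_2$ (the Lipschitz oracle). They also treat multi-armed bandits. Their oracle raises a general question: *how do the scale function and the tails together determine the cost of optimization?*

Sharp answers are known for $n$ unstructured arms, both with light tails (Even-Dar et al., 2006; Audibert and Bubeck, 2009) and with heavy tails (Bubeck et al., 2013; Huang et al., 2022). On metric spaces, one-point feedback is governed by covering numbers (Kleinberg et al., 2008; Lu et al., 2019). Two-point feedback behaves differently. Eldowa et al. (2026) and Eldowa and Gaillard (2026) show that it improves the regret exponent for non-convex Lipschitz losses.

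The difficulty with a general scale function is that one cheap local comparison helps to estimate many distant differences. For light tails, this sharing is measured by path lengths and electrical resistances (Di Castro et al., 2011; Hendrickx et al., 2019). Experimental design exploits it, but pays for uniformity over the candidates. The payment is the logarithm of their number (Fiez et al., 2019; for heavy tails, Tajdini et al., 2025) or a Gaussian width (Katz-Samuels et al., 2020). Maiti et al. (2026) study how much of it adaptivity can recover in linear bandits.

We show that, for two-point oracles with a bounded moment of order $\kappa\in(1,2)$ and a metric scale function, this payment can always be avoided. Global optimization then costs no more than detecting that the objective is not constant.

### 1.1 Contributions

All results assume a known compact metric space, a known $\kappa\in(1,2)$ and the stochastic oracle of Assumption 1.

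**Theory I: splitting of designs.** Every design can be replaced by a tree of local designs whose total cost is an arbitrarily small fraction of its own, together with direct comparisons of controlled cost (Lemma 3).

**Theory II: zeroth-order optimization.** We define a detection cost $\mathcal C(\varepsilon)$. The number of calls needed for accuracy $\varepsilon$ and failure probability $\beta\le1/8$ lies between $\mathcal C(5\varepsilon)\ln\frac1{4\beta}$ and $\mathcal C(c\varepsilon)\ln\frac1\beta$, where $c$ depends only on $\kappa$ (Theorem 1).

**Theory III: bandits.** When both queried points are charged, a weighted detection cost determines the minimax regret at every horizon, up to a factor depending only on $\kappa$ (Theorem 2).

**Table 1.** Minimax orders on the Euclidean cube $[0,1]^d$, for fixed $d$ and $q=\kappa/(\kappa-1)>2$ (Corollary 1). For comparison, the one-point regret is $T^{1-1/(d+q)}$ up to logarithms (Lu et al., 2019).

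| Dimension | Oracle calls | Regret |
|---|---|---|
| $d<q$ | $\varepsilon^{-q}$ | $T^{1/\kappa}$ |
| $d=q$ | $\varepsilon^{-q}\ln^{q-1}(1/\varepsilon)$ | $(T\ln T)^{1/\kappa}$ |
| $d>q$ | $\varepsilon^{-d}$ | $T^{1-1/d}$ |

## 2 Preliminaries

### 2.1 Notations

Throughout, $\kappa\in(1,2)$ and $q=\kappa/(\kappa-1)>2$. The positive constants $c,C$ depend only on $\kappa$ and may change from line to line.

The closed ball is $\mathbb B(x,t)$, and $B(x,Y)$ is the distance from $x$ to a set $Y$. *Lipschitz* means $1$-Lipschitz for $B$, and $\operatorname{osc}_Yh=\max_Yh-\min_Yh$. A *pair* $e=(u,u')$ is an ordered pair of distinct points, and it *starts* at $u$. We write
$$B_e=B(u,u'),\qquad \nabla_eh=h(u)-h(u'),\qquad \psi_h(e)=\big(|\nabla_eh|/B_e\big)^q .$$

### 2.2 Assumptions

We minimize $f:X\to\mathbb R$ and denote its minimum by $f^*$.

**Assumption 1 (Heavy-tailed two-point oracle).** A call at $(x,y)$ returns an independent sample $Z$ from an unknown law, which depends on $(x,y)$ and satisfies
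$$\mathbb EZ=f(x)-f(y),\qquad \mathbb E|Z|^\kappa\le B(x,y)^\kappa .$$

This implies that $f$ is Lipschitz. Minimax quantities are taken over all $f$ and all laws satisfying Assumption 1.

The assumption covers the oracle of Kornilov et al. (2023), in which the Lipschitz constant of $f(\cdot,\xi)$ has a finite $\kappa$-th moment. It also covers an $M_2$-Lipschitz objective under the Lipschitz oracle of Kornilov et al. (2024), with noise constant $\Delta$ and tail index above $\kappa$. In that case $B$ is a multiple of $(M_2+\Delta)\|x-y\|_2$.

### 2.3 Clipping

We use a standard bound for clipped means (cf. Catoni, 2012; Bubeck et al., 2013).

**Lemma 1.** *Let $\mathbb E|W|^\kappa\le w^{\kappa-1}$, $\eta>0$ and $L\ge1$. Let $\widehat W$ be the average of $n=\lfloor2Lw\eta^{-q}\rfloor$ independent copies of $W$, each clipped to $[-\lambda,\lambda]$ with $\lambda=w\eta^{1-q}$. Set $\widehat W=0$ if $n=0$. Then*
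$$\mathbb P\big(|\widehat W-\mathbb EW|>2a\eta\big)\le2e^{-aL}\qquad\text{for all }a\ge1 .$$

**Proof.** If $n=0$, then $|\mathbb EW|\le w^{1/q}\le\eta$. Otherwise $n\ge Lw\eta^{-q}$. If $\bar z$ is $z$ clipped to $[-1,1]$, then $e^{\bar z}\le1+z+|z|^\kappa$. Apply this to $z=\pm W/\lambda$ and use Markov's inequality. With probability at least $1-2e^{-aL}$, the error is at most $w^{\kappa-1}\lambda^{1-\kappa}+aL\lambda/n\le\eta+a\eta$. ∎

## 3 Zeroth-order optimization with a general scale function

We define the complexity measure in §3.1, decompose designs in §3.2 and give the algorithm in §3.3. The remaining proofs are in Appendix A.

### 3.1 Detection cost and routes

A *design* is a finite Borel measure $m$ on pairs. Fix a nonempty closed set $Y\subseteq X$ and $\varepsilon>0$. A design is *$(Y,\varepsilon)$-detecting* if
$$\int\psi_h\,dm\ge1\quad\text{for every Lipschitz }h:X\to\mathbb R\text{ with }\operatorname{osc}_Yh\ge\varepsilon .$$
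The *price* of a pair $e=(u,u')$ and of a design are
$$\omega(e)=1+\max\{B(u,Y),B(u',Y)\}/\varepsilon,\qquad |m|=\int\omega\,dm .$$
Let $\mathcal C(Y,\varepsilon)$ be the infimum of $|m|$ over $(Y,\varepsilon)$-detecting designs, and put
$$\mathcal C(\varepsilon)=\mathcal C(X,\varepsilon),\qquad \mathcal C^*(\varepsilon)=\sup_Y\mathcal C(Y,\varepsilon).$$
Prices matter only for regret, since $\omega\equiv1$ when $Y=X$. Replacing $h$ by $h/a$ gives
$$\mathcal C(Y,a\varepsilon)\le a^{-q}\,\mathcal C(Y,\varepsilon)\qquad(a\ge1).\tag{1}$$

We work with the dual of the detection condition. A *route* is a random finite path in a finite subset of $X$, each step of which is marked *paid* or *free*. Paid steps will be estimated from samples, and free steps will be estimated by zero.

The *load* $\theta_e$ is the expected number of paid steps along $e$. The *free length* $\mathsf F$ is the expected total length of the free steps. For a finitely supported design $m$, the *energy* is
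$$\mathsf E=\sum_e(\theta_eB_e)^\kappa m_e^{1-\kappa},$$
where terms with $\theta_e=0$ vanish. The *cost* of the route is $\mathsf E+\mathsf F$.

A *block* $P=(S,o,m,\delta)$ consists of a finite set $S\subseteq Y$, a root $o\in S$, a finitely supported design $m$ and a *budget* $\delta>0$. Every $x\in S$ must have a route to $o$ of cost at most $\delta$. The *weight* of the block is
$$w(P)=\delta^{q-1}|m|+\delta^q|S| .$$
A *link* is a direct comparison of two points $x,y\in Y$. Its weight is $B(x,y)^q$ and its budget is $0$.

**Lemma 2 (Initial block).** *Let $m_0$ be $(Y,\varepsilon)$-detecting. Let $S$ be a maximal subset of $Y$ with pairwise distances above $2\varepsilon$, and let $o\in S$. If $|S|\ge2$, there is a block $P_0=(S,o,m,\varepsilon)$ with $w(P_0)\le10\,\varepsilon^q|m_0|$.*

A *draw* from a block calls the oracle at $e$ with probability $m_e/|m|$, and makes no call with the remaining probability. Its expected price is $1$. For the route from $x$, put $W=\theta_eZ|m|/m_e$, or $W=0$ if there was no call. Then
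$$\mathbb E|W|^\kappa\le|m|^{\kappa-1}\delta\le w(P)^{\kappa-1},\qquad |\mathbb EW-f(x)+f(o)|\le\delta .\tag{2}$$
The same draws serve every $x\in S$. A draw from a link is a single call, with $W=Z$.

Lemmas 1 and 2 with a union bound already give accuracy $C\varepsilon$ from $C|m_0|\ln(|S|/\beta)$ calls. The rest of this section removes the dependence on $|S|$.

### 3.2 Splitting a design

We picture a block as a star. It has one leaf for each point of $S$ and a separate root node labelled $o$.

**Lemma 3 (Splitting).** *Let $P=(S,o,m,\delta)$ be a block, let $M\ge12$ be an integer, and put $\gamma=\frac{q-2}{2(q-1)}$. The star of $P$ can be replaced by a tree with the same leaves and root, whose other nodes are labelled by points of $S$. The edges of this tree are partitioned into links and stars of sub-blocks, and:*

1. *Every leaf-to-root path has $2M+1$ edges, of which at most $M$ belong to sub-blocks.*
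2. *Every sub-block has budget at most $(1+CM^{-\gamma})\delta/M$.*
3. *The sub-blocks have total weight at most $CM^{-(q-2)/2}w(P)$.*
4. *The links have total weight at most $CM^{q+1}w(P)$.*

Give $P_0$ depth $0$. Split each block of depth $k$ with $M_k=12\cdot2^k$, and give the resulting links and sub-blocks depth $k+1$. If a block has only one point, turn its edge into a link of length zero instead.

We call all blocks and links produced in this way *units*, and write $k(P)$ for the depth of a unit. Each edge of a unit becomes a path in the final tree, which we call a *piece*. A piece inherits the depth and budget of its unit. A block and its pieces are *anchored* at the root node of the block. A link is anchored at its lower node.

**Lemma 4 (The tree).** *The recursion ends with a finite tree $\mathcal T$ of links, and:*

1. *$\sum_P(1+k(P)^2)\,4^{qk(P)}\,w(P)\le Cw(P_0)$, where the sum is over all units.*
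2. *The path from any node to the root contains at most $n_k=25^k2^{k^2}$ pieces of depth $k$.*
3. *The path from a node $u$ to an ancestor $u'$ is a concatenation of pieces, with at most $26\cdot2^k$ of each depth $k$. All of them are anchored at nodes of this path other than $u'$.*
4. *Edge-disjoint pieces on one leaf-to-root path have total budget at most $C\varepsilon$.*

### 3.3 The algorithm ZO-clipped-Tree

Let $Q=4^{q+2}$ and $\beta\le1/8$. Put $L_{jk}=\ln(1/\beta)+C_1(1+j+k^2)$, with $C_1=C_1(\kappa)$ so large that
$$2n_ke^{-C_1(1+j+k^2)}\le2^{-k-4}(2Q)^{-j-1}\qquad\text{for all }j,k\ge0 .\tag{3}$$

To *sample* a unit $P$ of depth $k$ *at level $j$*, we take fresh draws and estimate each of its pieces by Lemma 1, with
$$w=w(P),\qquad \eta=\eta_{jk}=\varepsilon2^{-j}4^{-k},\qquad L=L_{jk}.$$
Since $L_{jk}\le2^jL_{0k}$, this takes at most $2^{(q+1)j}v(P)$ draws, where $v(P)=2L_{0k}4^{qk}w(P)\varepsilon^{-q}$. By Lemmas 2 and 4,
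$$\mathcal V:=\sum_Pv(P)\le C|m_0|\ln(1/\beta).\tag{4}$$

To *open* a node at level $j$ is to sample, at that level, all units anchored at it. Let $v(u)$ be the sum of $v(P)$ over the units anchored at $u$, and let $|\mathcal T|$ be the number of nodes. Put
$$p(u)=\frac{v(u)}{2\mathcal V}+\frac1{2|\mathcal T|},\qquad K=2|\mathcal T|,\qquad J=\min\{j:Q^j>K\}.$$

Identify each $x\in Y$ with the leaf of a nearest point of $S$. For $j\ge1$, let $u_j(x)$ be the first node on the path from this leaf to the root that is not open at level $j$. The root is never opened at these levels. Let $u_0(x)$ be the root.

For each $0\le j<J$, cut the path from $u_{j+1}(x)$ to $u_j(x)$ into pieces by Lemma 4(3). The anchors of these pieces are open at level $j$, so their level-$j$ estimates are available. Let $\hat f(x)$ be the sum of all these estimates over all $j$. It estimates $f(x)-f(o)$.

> **Algorithm 1 (ZO-clipped-Tree)**
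>
> **Input:** $Y$, $\varepsilon$, $\beta$, a $(Y,\varepsilon)$-detecting design $m_0$, and a selection rule.
>
> 1. Build $\mathcal T$ and open every node at level $0$.
> 2. For $t=1,\dots,K$:
>    - Compute the current nodes $u_j(\cdot)$ and the current estimate $\hat f_t$.
>    - Choose $x_t\in Y$ by the selection rule.
>    - For $j=1,\dots,J$, give a token of level $j$ to $u_j(x_t)$, unless it is the root.
>    - If a node $u$ has reached $\lceil Q^jKp(u)\rceil$ tokens of level $j$, open it at all levels up to $j$ at which it is not yet open.
>
> **Output:** $\hat f_\tau$ and $x_\tau$, where $\tau$ is uniform on $\{1,\dots,K\}$.

Since $Kp(u)\ge1$, no node opens at level $J$, so $u_J(x)$ is the leaf itself. If $|S|=1$, the algorithm makes no calls and uses $\hat f\equiv0$.

The next statement says that the estimate is accurate both at a fixed point and at the selected point, however the selection uses the data.

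**Proposition 1.** *Let Assumption 1 hold, and let the selection rule be any randomized function of the past. Put $\operatorname{err}(x)=|\hat f_\tau(x)-f(x)+f(o)|$.*

1. *Algorithm 1 makes at most $C|m_0|\ln(1/\beta)$ calls.*
2. *For every fixed $y\in Y$ and every $a\ge1$,*
$$\mathbb P\big(\max\{\operatorname{err}(y),\operatorname{err}(x_\tau)\}>Ca\varepsilon\big)\le\beta^a .$$
3. *There is a probability measure $\sigma$ on $Y$, determined by $(Y,\varepsilon,\beta,m_0)$, such that for every Lipschitz $g\ge0$,*
$$\mathbb E\sum_{\text{calls }(x,y)}\big(g(x)+g(y)\big)\le C|m_0|\ln(1/\beta)\,\big(\varepsilon+\|g\|_{L^2(\sigma)}\big).$$

Let $N(\varepsilon,\beta)$ be the least number of calls with which some algorithm, for every oracle satisfying Assumption 1, returns $\hat x$ with $\mathbb P(f(\hat x)-f^*>\varepsilon)\le\beta$.

**Theorem 1 (Oracle complexity).** *Let $\kappa\in(1,2)$. There is $c=c(\kappa)>0$ such that, for every compact metric space $(X,B)$, every $\varepsilon>0$ and every $\beta\in(0,1/8]$,*
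$$\mathcal C(5\varepsilon)\ln\frac1{4\beta}\ \le\ N(\varepsilon,\beta)\ \le\ \mathcal C(c\varepsilon)\ln\frac1\beta .$$
*The upper bound is attained by Algorithm 1 with $Y=X$ and $x_t\in\arg\min\hat f_t$.*

**Optimality.** By (1), a constant factor in front of $\mathcal C$ can be moved into its argument. Theorem 1 therefore determines the best accuracy for every number of calls, up to a factor that does not depend on the space or on $\beta$.

## 4 Application to the bandit problem with heavy tails

**Setting.** The points of $X$ are now arms. In round $t$ the learner plays two arms $x_t,y_t$, which may coincide, and observes the oracle's answer. Its regret is
$$\mathbb E\sum_{t=1}^T\big(f(x_t)+f(y_t)-2f^*\big).$$
Let $\mathcal R_T$ be the minimax regret under Assumption 1, and put
$$\varepsilon^*(T)=\inf\{\varepsilon>0:\mathcal C^*(\varepsilon)\le T\}.$$

**Our approach.** We use phased elimination. Removing every bad arm would require a union bound. It is enough, however, that the arms *used by the next design* are good on average. We obtain this from Proposition 1 by letting the selection rule sample from that design.

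Fix $\varepsilon$ with $\mathcal C^*(\varepsilon)\le T$. For each finite $Y$ and each $\ell\ge0$, use (1) to fix a $(Y,2^\ell\varepsilon)$-detecting design of price at most $2^{1-q\ell}T$. Let $\sigma_{Y,\ell}$ be the corresponding measure from Proposition 1 with $\beta=1/8$.

> **Algorithm 2 (Clipped-Tree-Elimination)**
>
> 1. Let $\bar\ell\ge0$ be the least integer with $2^{\bar\ell}\varepsilon\ge\operatorname{diam}X$. Let $Y_{\bar\ell}$ be a finite $\varepsilon$-net of $X$.
> 2. For $\ell=\bar\ell,\dots,1$:
>    - For an estimate $\hat f$, define $Y[\hat f]=\{y\in Y_\ell:\hat f(y)\le\min\hat f+4^\ell\varepsilon\}$.
>    - Run Algorithm 1 with $(Y_\ell,2^\ell\varepsilon,1/8)$. With probability $1/2$ each, the rule selects a minimizer of $\hat f_t$ or a sample from $\sigma_{Y[\hat f_t],\ell-1}$.
>    - Set $Y_{\ell-1}=Y[\hat f_\tau]$.
> 3. Run Algorithm 1 with $(Y_0,\varepsilon,1/8)$, always selecting a minimizer. Afterwards, play its output against itself.
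>
> Stop as soon as $T$ rounds have been played.

**Theorem 2 (Minimax regret).** *Let $\kappa\in(1,2)$. There is $C=C(\kappa)$ such that, for every compact metric space $(X,B)$ and every $T\ge1$,*
$$\tfrac1{64}\,T\varepsilon^*(T)\ \le\ \mathcal R_T\ \le\ C\,T\varepsilon^*(T).$$

**Corollary 1 (Lipschitz oracle on a cube).** *Let $X=[0,1]^d$ and $B(x,y)=\|x-y\|_2$. For small $\varepsilon$, $\beta\le1/8$ and large $T$, the quantities $N(\varepsilon,\beta)/\ln(1/\beta)$ and $\mathcal R_T$ have the orders in Table 1, with constants depending on $d$ and $\kappa$.*

## 5 Discussion

### 5.1 Limitations

**The range of $\kappa$.** Lemma 3 gains weight only when $q>2$. The theorems do not cover $\kappa=2$, and their constants deteriorate as $\kappa\to2$.

**The oracle.** The metric $B$ bounds the whole answer, so it controls both the objective and the noise. The lower bounds choose a law separately for each pair. For narrower models, such as random functions that are Lipschitz for every realization, we claim only the upper bounds.

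**Computation.** We count oracle calls and do not bound the time needed to compute the designs.

### 5.2 Comparison with previous works

For convex objectives, Kornilov et al. (2023) obtain complexity $\varepsilon^{-q}$ up to logarithms and factors in $d$. Corollary 1 shows that the same dependence on $\varepsilon$ holds without convexity exactly when $d<q$.

Kornilov et al. (2024) improve the convex exponent from $q$ to $2$ when the noise is symmetric. No such gain is possible for global optimization in dimension $d>q$. There our bound $\varepsilon^{-d}$ already matches the complexity of noiseless Lipschitz minimization (Nemirovski and Yudin, 1983).

Eldowa et al. (2026) also handle adversarial losses, which we do not. Our results concern stochastic oracles, allow infinite variance, and are sharp on each individual metric space.

## Appendix A: Proofs

We use three facts about routes.

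**(R1)** The map $(a,b)\mapsto a^\kappa b^{1-\kappa}$ is convex and homogeneous of degree one, hence subadditive. So the energy of a concatenation, for the sum of the designs, is at most the sum of the energies. For a fixed design, energy is convex under mixing of routes.

**(R2)** If a route is cut into a head and a tail, their costs add up to at most the original cost. Indeed, $a^\kappa+b^\kappa\le(a+b)^\kappa$.

**(R3)** For a set $A$ of points, let $m(A)=\sum_{e\text{ starts in }A}\omega(e)m_e$. Since $\omega\ge1$, Hölder's inequality gives, for any $a_e\ge0$,
$$\sum_{e\text{ starts in }A}a_e\le\Big(\sum_ea_e^\kappa m_e^{1-\kappa}\Big)^{1/\kappa}m(A)^{1/q}.$$

### A.1 Proof of Lemma 2

**Size of $S$.** For $y\in S$, the function $h_y=(\varepsilon-B(\cdot,y))_+$ has oscillation $\varepsilon$ on $Y$. These functions have disjoint supports, so $\sum_y\psi_{h_y}\le2$. Integrating against $m_0$ gives $|S|\le2|m_0|$.

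**Finite support.** The Lipschitz functions with $h(o)=0$ and $\operatorname{osc}_Yh\ge\varepsilon$ form a compact set $\mathcal H$. The continuous maps $h\mapsto\int_{B_e\ge1/n}\psi_h\,dm_0$ increase with $n$ to a limit that is at least $1$. By compactness, one of them exceeds $3/4$ on all of $\mathcal H$.

On the compact set $\{B_e\ge1/n\}$, the functions $\omega$ and $\psi_h$, $h\in\mathcal H$, are equicontinuous. Move the mass on this set to a fine finite net and double it. We obtain a finitely supported detecting design $\mu$ with $|\mu|\le4|m_0|$. Let $X_0$ consist of $S$ and the endpoints of the pairs in its support.

**Duality.** For $x\in S$ and $h:X_0\to\mathbb R$,
$$|h(x)-h(o)|\le\varepsilon\max\Big\{\Big(\int\psi_h\,d\mu\Big)^{1/q},\ \max_e\frac{|\nabla_eh|}{B_e}\Big\}.$$
Otherwise we could rescale $h$ so that the left side equals $\varepsilon$, extend it to a Lipschitz function on $X$, and contradict detection. By the Hahn–Banach theorem, there are coefficients with $h(x)-h(o)=\sum_e(a_e+b_e)\nabla_eh$ for all $h$, and
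$$\|a\|+\sum_e|b_e|B_e\le\varepsilon,\qquad\text{where }\|a\|^\kappa=\sum_e|a_eB_e|^\kappa\mu_e^{1-\kappa}.$$

Reverse the pairs that have negative coefficients. This gives a nonnegative unit flow from $x$ to $o$, with paid part $a$ and free part $b$. Decomposing it into paths and discarding cycles gives a route.

Let $m$ be $\varepsilon$ times the sum of $\mu$ and its reversal. By (R1), the route has energy at most $\varepsilon^{1-\kappa}\|a\|^\kappa\le\|a\|$. Its cost is therefore at most $\varepsilon$, and $w(P_0)\le\varepsilon^q(8|m_0|+|S|)\le10\,\varepsilon^q|m_0|$. ∎

### A.2 Proof of the Splitting Lemma 3

Divide $B$ and $m$ by $\delta$, keeping the prices fixed. We may then assume $\delta=1$ and $w:=w(P)=|m|+|S|$. We work in a finite set that contains $S$, the support of $m$ and the routes of $P$. Put $r=1/M$ and $\alpha=r^\gamma\ge r$.

The idea is to cut the routes into $M$ layers of cost about $r$. Each layer needs a design of price about $|m|$, so the total weight is about $Mr^{q-1}|m|=r^{q-2}|m|$.

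**Step 1: radii.** For $0\le i\le M$, let $R_i(x)$ be the least $t$ such that some route from $\mathbb B(x,t)$ to $o$ has cost at most $1-ir$. The starting point of this route may be random. Each $R_i$ is Lipschitz, $R_0=0$ on $S$, and $R_i\le R_{i+1}\le R_M=B(\cdot,o)$. Put $s_i(x)=2(1+R_i(x))$.

On a path from $x$ to $o$, the steps that start in $\mathbb B(x,t)$ have total length at least $\min\{t,B(x,o)\}$. Applying (R3) to a route of cost at most $1$ gives
$$\min\{t,B(x,o)\}\le1+m(\mathbb B(x,t))^{1/q}\qquad(x\in S).\tag{5}$$

**Step 2: layers.** We construct sets
$$S=S_0\supseteq H_0\supseteq S_1\supseteq H_1\supseteq\dots\supseteq S_M .$$
Each of them forms a separate generation of nodes in the tree.

Given $S_i$, scan it in order of increasing $s_i$. Put $x$ into $H_i$ if $\mathbb B(x,s_i(x))$ is disjoint from the corresponding balls of the points already chosen. Every $x\in S_i$ is then within $2s_i(x)$ of $H_i$. Link it to a nearest point of $H_i$.

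Call $x\in H_i$ *short* if $R_{i+1}(x)\le4Ms_i(x)$, and *long* otherwise. A short point is linked to its own copy in $S_{i+1}$. It satisfies $R_{i+1}(x)\le4M\min\{s_i(x),B(x,o)\}$. By (5) and the disjointness of the balls,
$$\sum_{x\text{ short}}R_{i+1}(x)^q\le CM^qw .\tag{6}$$

Steps 3–5 partition the long points into sub-blocks. Their roots are the remaining points of $S_{i+1}$. At the end, every point of $S_M$ is linked to $o$.

**Step 3: a cheap part of a route.** Fix a long $x\in H_i$ and write $s=s_i(x)$. Let $D=D(x)$ be the power of two with $MD\le R_{i+1}(x)<2MD$. Then $D>2s$.

Take a route $\Gamma$ from $\mathbb B(x,R_i(x))$ to $o$ of cost at most $1-ir$, with loads $\theta$. Cut it just before its first step out of $\mathbb B(x,R_{i+1}(x)/2)$. The tail starts in this ball, so its cost exceeds $1-(i+1)r$. By (R2), the head has cost at most $r$. Let $\theta'$ be the loads of the head.

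For $t\in\{s,D\}$, choose $\rho_t$ uniformly in $[t/2,t]$, independently of $\Gamma$. The route starts inside $\mathbb B(x,\rho_t)$. Let $e_t$ be its first step out of this ball, and let $y_t$ be the point where that step starts.

The step $e_t$ either lies in the head or is the first step of the tail. A given step of the head, along a pair $e$, equals $e_t$ with probability at most $2B_e/t$ over $\rho_t$. If $e_t$ is the first step of the tail, its length is at least $(M/2-1)D\ge t/(4r)$. Hence
$$\nu^t_e:=\mathbb P(e_t\text{ is a paid step along }e)\le\frac{B_e}t\,(2\theta'_e+4r\theta_e).$$
This bound and the same argument for free steps give
$$\sum_e(t\nu^t_e)^\kappa m_e^{1-\kappa}\le Cr,\qquad \mathbb P(e_t\text{ is free})\le\frac{6r}t\le3r .\tag{7}$$
In particular, $\sum_e\nu^D_e\ge1/2$. The pairs in this sum start in $\mathbb B(x,D)$, so (R3) and (7) yield
$$m(\mathbb B(x,D))\ge V_D:=c\,D^qr^{1-q}.\tag{8}$$

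**Step 4: clusters.** We use a variant of ball growing (Awerbuch and Peleg, 1990), separately for each value of $D$.

For a set $U$ of long points with $D(x)=D$, put $\Omega(U)=\bigcup_{x\in U}\mathbb B(x,D)$. Let $\Omega_D$ be this union over all such points. Every $u\in\Omega_D$ satisfies $(M-1)D\le R_{i+1}(u)<(2M+1)D$. Thus each point lies in at most two of the sets $\Omega_D$.

Put $t_l=8^lD$ and $\Lambda=4\cdot8^q$. Start with $U$ equal to the set of all long points with $D(x)=D$, and repeat the following until $U$ is empty.

- Let $\mu(\cdot)=m(\,\cdot\cap\Omega(U))$.
- Let $n\ge0$ be the least integer for which some $z\in U$ satisfies $\mu(\mathbb B(z,t_{n+1}))\le\Lambda\mu(\mathbb B(z,t_n))$. It exists because $\mu$ is finite.
- Form the cluster $A=U\cap\mathbb B(z,2t_n)$ with root $z$, and put $W_A=\mu(\mathbb B(z,t_{n+1}))$.
- Remove $A$ from $U$.

The $D$-balls of the remaining points miss $\mathbb B(z,t_n)$. So the sets $\mathbb B(z,t_n)\cap\Omega(U)$ from different repetitions are disjoint. Summing over all clusters and all $D$ gives
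$$\sum_AW_A\le2\Lambda|m| .\tag{9}$$
Moreover, $m(\Omega(A))\le W_A$. By (8) and the minimality of $n$,
$$\mu(\mathbb B(x,t_l))\ge\Lambda^lV_D\qquad(x\in A,\ 0\le l\le n).$$

For $0\le l\le n$, let $A_l$ be a maximal subset of $A$ with pairwise distances above $2t_l$. The $t_l$-balls around its points are disjoint and lie in $\mathbb B(z,t_{n+1})$. Hence $|A_l|\le W_A/(\Lambda^lV_D)$. Put $A_{n+1}=\{z\}$.

Join each point of $A_l$ to a nearest point of $A_{l+1}$, which is within distance $2t_{l+1}$. Give this pair the mass $V_D(\Lambda/2)^l$. Here and below, steps of length zero are omitted. These pairs have price $1$, so the resulting *chain design* has price at most $2W_A$. It gives each point of $A_0$ a paid path to $z$ of energy at most
$$\sum_{l\ge0}(16\cdot8^lD)^\kappa\big(V_D(\Lambda/2)^l\big)^{1-\kappa}\le Cr\sum_{l\ge0}2^{-l(\kappa-1)}\le Cr .\tag{10}$$

**Step 5: each cluster is a block.** For $u\in\Omega(A)$, choose $\pi(u)\in A_0$ within distance $3D$ of $u$. Route $x\in A$ to $z$ in four parts:

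1. a paid step from $x$ to $y_s$;
2. the portion of $\Gamma$ from $y_s$ to $y_D$;
3. a paid step from $y_D$ to $\pi(y_D)$;
4. the chain from $\pi(y_D)$ to $z$.

Since $\rho_s\le\rho_D$, part 2 is well defined. It is a portion of the head that stays in $\mathbb B(x,D)$. We condition this route on the event that $e_s$ and $e_D$ are both paid. By (7), the event has probability at least $1-6r\ge1/2$. Restricting to it and renormalizing multiplies each cost bound below by at most $1+Cr$.

We assign a design to each part.

1. For every $x\in A$ and every pair $e$ starting at some $u\in\mathbb B(x,s_i(x))$, add mass $m_e$ to $(x,u)$. By (7) and (R1), part 1 has energy at most $Cr$.
2. Use $m$ on the pairs starting in $\Omega(A)$. Part 2 has cost at most $r$.
3. For every pair $e$ starting at some $u\in\Omega(A)$, add mass $m_e$ to $(u,\pi(u))$. By (7) and (R1), part 3 has energy at most $Cr$.
4. Use the chain design. By (10), part 4 has energy at most $Cr$.

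Since $x$ and $\pi(u)$ lie in $Y$, the new pairs in designs 1 and 3 have price at most $\omega(e)$.

Multiply designs 1, 3 and 4 by $\alpha^{1-q}$, which multiplies the corresponding energies by $\alpha$. Let $m_A$ be the sum of the four designs. By (R1), $(A,z,m_A,(1+C\alpha)r)$ is a block, and
$$|m_A|\le C\alpha^{1-q}\Big(W_A+\sum_{x\in A}m(\mathbb B(x,s_i(x)))\Big).$$

**Step 6: totals.** Claims 1 and 2 hold by construction. By (9) and the disjointness in Step 2, $\sum_A|m_A|\le C\alpha^{1-q}|m|$ in each layer. Since $\alpha^{1-q}=r^{-(q-2)/2}$, the sub-blocks of all layers have total weight at most
$$CM\big(r^{q-1}\alpha^{1-q}|m|+r^q|S|\big)\le Cr^{(q-2)/2}w .$$
This is claim 3.

By (8), the root $z$ of a cluster $A$ satisfies $R_{i+1}(z)^q\le(2MD)^q\le CM^qW_A$. Together with (6) and (9), this gives $\sum_{x\in S_i}R_i(x)^q\le CM^qw$ for every $i$. The link leaving $x\in S_i$ has length at most $4(1+R_i(x))$, and the links leaving short points have length zero. Summing over $i$ proves claim 4. ∎

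### A.3 Proof of Lemma 4

**Claim 1 and termination.** By Lemma 3, the blocks of depth $k$ have total weight at most $w(P_0)\prod_{i<k}CM_i^{-(q-2)/2}$. Including the links, the units of depth $k$ have total weight at most $C^{k+1}2^{-(q-2)k^2/4}w(P_0)$. This proves claim 1.

By (R3), every point of a block is within $\delta+(\delta^{q-1}|m|)^{1/q}\le2w(P)^{1/q}$ of its root. All labels belong to the finite set $S$. Hence all sufficiently deep blocks have a single point, and the recursion ends.

**Claims 2 and 3.** The pieces on a leaf-to-root path form a nested family. Each piece of a block of depth $k$ is a concatenation of at most $2M_k+1\le25\cdot2^k$ pieces of depth $k+1$. This gives claim 2.

For claim 3, take the last link into $u'$, together with the maximal pieces contained in the rest of the path. Among pieces with the same edges, take the one of least depth. All of these pieces are anchored on the path, strictly below $u'$. The parent of a maximal piece extends beyond one of the two ends of the remaining path. There are at most two such parents at each depth, which gives the count.

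**Claim 4.** Give each piece of a block of depth $k$ the share $(M_0\cdots M_{k-1})^{-1}$. It contains at most $M_k$ block pieces of depth $k+1$. So the shares of edge-disjoint pieces on one path add up to at most $1$. The budget of a piece is at most its share times $\varepsilon\prod_{i\ge0}(1+CM_i^{-\gamma})\le C\varepsilon$. ∎

### A.4 Proof of Proposition 1

The case $|S|=1$ is immediate, so assume $|S|\ge2$.

**Number of calls.** At most $K$ tokens of each level are handed out. So the nodes that reach their threshold at level $j$ have total $p$-mass at most $Q^{-j}$. Let $O_j$ be the set of nodes that are ever open at level $j$. Then $p(O_j)\le\sum_{i\ge j}Q^{-i}\le2Q^{-j}$, and hence
$$\sum_{u\in O_j}v(u)\le4Q^{-j}\mathcal V\qquad(j\ge0).\tag{11}$$
The number of draws is at most $\sum_j2^{(q+1)j}\,4Q^{-j}\mathcal V\le C\mathcal V$. Claim 1 now follows from (4).

**Accuracy.** Generate in advance the draws of every unit at every level. Fix $a\ge1$. Call a piece of depth $k$ *inaccurate at level $j$* if its level-$j$ estimate differs from $\mathbb EW$ by more than $2a\eta_{jk}$. Call a node *$j$-bad* if its path to the root contains such a piece. These events do not depend on the algorithm's decisions, and the root is never bad.

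By Lemma 1, Lemma 4(2) and (3), every fixed node $u$ satisfies
$$\mathbb P(u\text{ is }j\text{-bad})\le\sum_k2n_ke^{-aL_{jk}}\le\tfrac18\beta^a(2Q)^{-j-1}.\tag{12}$$

Suppose that in some round $u_{j+1}(x)$ is not $j$-bad for any $j\ge0$. Then every piece used in $\hat f(x)$ is accurate at the level at which it is used. By (2) and Lemma 4(3)–(4), the error at $x$ is at most
$$2\varepsilon+C\varepsilon+\sum_{j,k\ge0}26\cdot2^k\cdot2a\eta_{jk}\le Ca\varepsilon .$$
The first term accounts for replacing $x$ by its leaf.

Consider first the fixed point $y$. If $u_{j+1}(y)$ is $j$-bad, then so is the leaf of $y$. By (12), the probability that this happens for some $j$ is at most $\beta^a/8$.

Consider next the selected point. Each round in which $u_{j+1}(x_t)$ equals a non-root node $u$ gives $u$ a token of level $j+1$. After at most $\lceil Q^{j+1}Kp(u)\rceil\le2Q^{j+1}Kp(u)$ such rounds, $u$ is open at that level and cannot occur again. Therefore, on every outcome,
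$$\frac1K\sum_{t=1}^K\mathbf 1\{u_{j+1}(x_t)\text{ is }j\text{-bad}\}\le2Q^{j+1}\sum_up(u)\,\mathbf 1\{u\text{ is }j\text{-bad}\}.$$
Take expectations, apply (12) and sum over $j$. The failure probability at $x_\tau$ is at most $\beta^a/4$. This proves claim 2.

**Cost of the calls.** For each point $u$ used by a design, fix a nearest point $\bar u\in Y$. A call at $e=(x,y)$ satisfies
$$g(x)+g(y)\le g(\bar x)+g(\bar y)+2\varepsilon\omega(e).$$
Each draw has conditional expected price $1$ given the past. So the last term contributes at most $C\varepsilon\mathcal V$ in expectation.

Define $\sigma$ as follows. Choose a unit $P$ with probability $v(P)/\mathcal V$ and simulate the choice of a pair in one draw. Output $\bar x$ or $\bar y$ with equal probability, or $o$ if no pair was chosen.

Let $g_P$ be the mean of $g(\bar x)+g(\bar y)$ in one draw from $P$, counting zero when there is no call. By Jensen's inequality, $\sum_Pv(P)g_P^2\le4\mathcal V\|g\|^2_{L^2(\sigma)}$. The decision to sample a unit is made before its draws are seen. By the Cauchy–Schwarz inequality and (11), the remaining contribution is at most
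$$\mathbb E\sum_j2^{(q+1)j}\sum_{P\text{ anchored in }O_j}v(P)g_P\le4\mathcal V\|g\|_{L^2(\sigma)}\sum_j2^{(q+1)j}Q^{-j/2}\le8\mathcal V\|g\|_{L^2(\sigma)} .$$
Claim 3 follows from (4). ∎

### A.5 Proof of Theorem 1

**Upper bound.** Run Algorithm 1 with $Y=X$, accuracy parameter $\varepsilon'$ and $|m_0|\le2\,\mathcal C(\varepsilon')$. Let $x^*$ minimize $f$. Since $x_\tau$ minimizes $\hat f_\tau$, Proposition 1 gives, with probability at least $1-\beta$,
$$f(x_\tau)-f^*\le\operatorname{err}(x_\tau)+\operatorname{err}(x^*)\le C\varepsilon' .$$
Take $\varepsilon'=\varepsilon/C$, and use (1) to absorb the constant in the number of calls.

**Lower bound.** We use Le Cam's two-point method (cf. Donoho and Liu, 1991), with rare large answers as in Bubeck et al. (2013).

For a Lipschitz function $h$, define two oracles $Z^\pm$. Put $p_e=2^{-q}\psi_h(e)$, so that $p_e\le\psi_h(e)/4\le1/4$. At the pair $e$, the answer is $\pm\nabla_eh/(2p_e)$ with probability $p_e$, and $0$ otherwise. Since $q(\kappa-1)=\kappa$, these oracles satisfy Assumption 1 with $f=\pm h/2$.

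Take an $(\varepsilon,\beta)$-correct algorithm that makes $N$ calls. Let $\mathbb P_0$ be its law when all answers are zero. Let $m$ be the expected counting measure of its calls under $\mathbb P_0$, so that $|m|\le N$.

Suppose that $\operatorname{osc}_Xh\ge5\varepsilon$. No point is $\varepsilon$-optimal for both $h/2$ and $-h/2$. So, for one of the signs, the output fails to be $\varepsilon$-optimal with probability at least $1/2$ under $\mathbb P_0$. Under the law $\mathbb P_\pm$ for that sign, it fails with probability at most $\beta$. Data processing and the chain rule give
$$\tfrac12\ln\tfrac1{4\beta}\le\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\pm)=-\int\ln(1-p_e)\,dm\le\tfrac12\int\psi_h\,dm .$$
Thus $m/\ln\frac1{4\beta}$ is $(X,5\varepsilon)$-detecting, which proves the bound. ∎

### A.6 Proof of Theorem 2

**Upper bound.** We show that Algorithm 2 has regret at most $CT\varepsilon$ whenever $\mathcal C^*(\varepsilon)\le T$. We analyze all phases in full, since stopping early can only reduce the regret.

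Put $g=f-f^*$ and $\sigma_\ell=\sigma_{Y_\ell,\ell}$. Let $G_\ell=\min_{Y_\ell}g$, attained at $y_\ell$. Then $G_{\bar\ell}\le\varepsilon$.

Condition on the start of a phase $\ell\ge1$. Let $\hat y$ be the minimizer of $\hat f_\tau$ used by the selection rule, and put $\xi=\operatorname{err}(y_\ell)+\operatorname{err}(\hat y)$. The point $x_\tau$ is drawn from the equal mixture of $\hat y$ and $\sigma_{\ell-1}$. Integrating the tail bound of Proposition 1 gives
$$\mathbb E\xi^3\le C(2^\ell\varepsilon)^3,\qquad \mathbb E\|\operatorname{err}\|^2_{L^2(\sigma_{\ell-1})}\le C(2^\ell\varepsilon)^2 .$$

If $\xi\le4^\ell\varepsilon$, then $y_\ell$ survives. In every case $\hat y$ survives and $g(\hat y)\le G_\ell+\xi$. Hence
$$\mathbb E[G_{\ell-1}-G_\ell]\le\mathbb E\big[\xi\,\mathbf 1\{\xi>4^\ell\varepsilon\}\big]\le\frac{\mathbb E\xi^3}{16^\ell\varepsilon^2}\le C2^{-\ell}\varepsilon .$$
It follows that $\mathbb EG_\ell\le C\varepsilon$ for all $\ell$.

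Every survivor $y$ satisfies $g(y)\le G_\ell+4^\ell\varepsilon+\operatorname{err}(y)+\operatorname{err}(y_\ell)$. Therefore $\mathbb E\|g\|_{L^2(\sigma_\ell)}\le C4^\ell\varepsilon$ for all $\ell<\bar\ell$. The same bound holds for $\ell=\bar\ell$, because $g\le\operatorname{diam}X$.

By Proposition 1(3), the phases have total regret at most
$$C\sum_{\ell\ge0}2^{-q\ell}T\cdot4^\ell\varepsilon\le CT\varepsilon,$$
where we used $q>2$. The output of the last phase has expected gap at most $\mathbb EG_0+C\varepsilon\le C\varepsilon$. So the remaining rounds add at most $CT\varepsilon$.

**Lower bound.** We may assume $\varepsilon^*(T)>0$. Put $\varepsilon=\varepsilon^*(T)/4$. By (1), $\mathcal C^*(\varepsilon)\ge2^q\,\mathcal C^*(2\varepsilon)>4T$. Choose $Y$ with $\mathcal C(Y,\varepsilon)>3T$.

Run any learner on $f_0=B(\cdot,Y)/2$ without noise. If its regret exceeds $\varepsilon T$, we are done. Otherwise the expected counting measure $m$ of its calls has price at most $3T$, so it is not $(Y,\varepsilon)$-detecting. Hence some Lipschitz $h$ has $\operatorname{osc}_Yh\ge\varepsilon$ and $\int\psi_h\,dm<1$.

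With $Z^\pm$ as in §A.5, the oracles $\nabla_ef_0+Z^\pm/2$ satisfy Assumption 1 for $f_\pm=f_0\pm h/4$. Each can be coupled with the noiseless run so that the two runs differ with probability at most $\int p_e\,dm\le1/4$.

The gaps $g_\pm=f_\pm-f_\pm^*$ satisfy $g_++g_-\ge\varepsilon/4$ everywhere. So, for one of the signs, the statistic $\sum_t\min\{g_\pm(x_t),\varepsilon/4\}$ has mean at least $\varepsilon T/8$ in the noiseless run. This statistic takes values in $[0,\varepsilon T/4]$. Its mean under $f_\pm$ is therefore at least $\varepsilon T/16=T\varepsilon^*(T)/64$. ∎

### A.7 Proof of Corollary 1

In this section, constants may also depend on $d$. Put $b=\frac{d-1}{q-1}$ and $I=\int_{2^b\varepsilon}^{1/2}t^{-b}\,dt$. We show that, for small $\varepsilon$,
$$\mathcal C(\varepsilon)\asymp\mathcal C^*(\varepsilon)\asymp\varepsilon^{-q}I^{q-1}.$$
Evaluating $I$ and applying Theorems 1 and 2 then gives Table 1.

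**Lower bound on $\mathcal C$.** For $z\in X$, define
$$h_z(u)=\frac\varepsilon I\int_{2^b\varepsilon}^{1/2}t^{-b}\,\mathbf 1\{t\ge\|u-z\|_2\}\,dt .$$
Its oscillation on the cube is $\varepsilon$. Restricting the integral $I$ to $[2^b\varepsilon,2^{b+1}\varepsilon]$ gives $I\ge\varepsilon(2^b\varepsilon)^{-b}$, so $h_z$ is Lipschitz. For every pair $e$, Jensen's inequality along its segment gives
$$\int_X\psi_{h_z}(e)\,dz\le\int_{\mathbb R^d}\|\nabla h_0(u)\|_2^q\,du=C\varepsilon^qI^{1-q}.$$
Integrating against a detecting design shows that $\mathcal C(\varepsilon)\ge c\,\varepsilon^{-q}I^{q-1}$.

**Upper bound on $\mathcal C$.** Take the grid of mesh $1/n$, where $n=\lceil4\sqrt d/\varepsilon\rceil$. If $h$ is Lipschitz and $\operatorname{osc}_Xh\ge\varepsilon$, then $h(x)-h(y)\ge\varepsilon/2$ for some grid points $x,y$.

Travel from $x$ to a uniformly random grid point and then to $y$, along monotone lattice paths that stay within $C/n$ of the straight segments. An edge at distance about $k/n$ from $x$ is used in the first half only if the random point lies in a cone of aperture $C/k$. This has probability at most $Ck^{1-d}$. There are at most $Ck^{d-1}$ such edges, and the second half is symmetric. Hence the loads satisfy
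$$\sum_e\theta_e^\kappa\le C\sum_{k\le Cn}k^{-b}\le Cn^{1-b}I .$$
By Hölder's inequality, $\sum_e\psi_h(e)\ge c\,(n^{1-b}I)^{1-q}$, where the sum is over the grid edges. So a uniform design on these edges, of total mass $Cn^d(n^{1-b}I)^{q-1}=Cn^qI^{q-1}$, is detecting.

**Comparison of $\mathcal C^*$ and $\mathcal C$.** By definition, $\mathcal C\le\mathcal C^*$. For the converse we use the theorem of Johnson et al. (1986): a $1$-Lipschitz map from a subset of $\mathbb R^d$ into a Banach space extends to $\mathbb R^d$ with Lipschitz constant at most $L=L(d)$.

Given a closed set $Y$, let $Y'\subseteq Y$ be a finite $\varepsilon$-net, and fix $o\in Y'$. Apply the theorem to $y\mapsto\delta_y-\delta_o$, with values in the signed measures of mass zero on $Y'$ under the transportation norm. Call the extension $\Phi$. For each pair $e=(u,u')$, there are coefficients $\pi_e(y,y')\ge0$ with
$$\Phi(u)-\Phi(u')=\sum_{y,y'}\pi_e(y,y')(\delta_y-\delta_{y'}),\qquad \sum_{y,y'}\pi_e(y,y')B(y,y')\le LB_e .$$

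Let $m$ be the grid design above, and define a design on pairs in $Y'$ by
$$m'(y,y')=\sum_em_e\,\frac{\pi_e(y,y')B(y,y')}{LB_e}.$$
These pairs have price $1$, so the price of $m'$ is at most the mass of $m$.

Suppose that $h$ is Lipschitz and $\operatorname{osc}_Yh\ge(L+2)\varepsilon$. Then $\tilde h(u)=L^{-1}\int h\,d\Phi(u)$ is Lipschitz and has oscillation at least $\varepsilon$. By Jensen's inequality,
$$\int\psi_h\,dm'\ge\int\psi_{\tilde h}\,dm\ge1 .$$
Therefore $\mathcal C^*((L+2)\varepsilon)\le C\varepsilon^{-q}I^{q-1}$, which completes the proof. ∎
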